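\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\trace}{trace}

\title{On the Convergence of Overparameterized Gradient Flows:\\ A Short Proof by Convexity in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the argument of a cost function by a product of matrices turns its minimization into the training of a linear neural network. De Oliveira, Jatkar and Sontag showed that, for a proper real analytic cost that attains its minimum, every solution of the resulting gradient flow converges to a critical point. The work lies in bounding the individual factors, after which \L{}ojasiewicz's theorem applies. We obtain this bound by expanding a single square. The expansion shows that the squared norms of the partial products form an almost convex sequence, which is therefore controlled by its two ends. No matrix polynomials, singular values or limiting networks are needed. We also reprove, without invariant manifolds, the companion theorem that a network with one hidden layer almost always converges to a critical point of the original cost.
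\end{abstract}

\section{Introduction}

Neural networks are trained by gradient methods on costs whose sublevel sets are unbounded, so even the convergence of training calls for an explanation.

Linear networks are the basic model for this question, since they keep the layered parameterization and discard the activations \cite{kawaguchi,arora,min,menon}. A proper cost confines the product of the layers, but a bounded product can have arbitrarily large factors. What prevents this during training is a family of conserved matrices, one for each hidden layer \cite{arora,du,chitour}.

For linear regression, these conservation laws were turned into a convergence theorem in \cite{chitour,bah}. The method substitutes them repeatedly into the Gram matrix of the product and estimates the resulting matrix polynomial, and it was made quantitative in \cite{nguegnang}. With this method, de Oliveira, Jatkar and Sontag \cite{source} proved convergence for general proper real analytic costs. They also showed that with one hidden layer the limit is almost always critical for the original cost. More recently, Al Mamun, Prapti and Ameen \cite{almamun} outlined a shorter proof of boundedness, by contradiction and compactness, and Fang, Calhoun and Bi \cite{fang} gave an improved bound on the layers in a study of flat minima.

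This paper gives a direct proof of the convergence theorem of \cite{source}. We regard the squared norm of the product of the first $i$ layers as a function of $i$. Its second difference is a perfect square, up to a term that one fixed change of scale makes small. A convex sequence is largest at one of its ends, and here the ends are the input dimension and the squared norm of the full product. This bounds the first layer, and hence all of them. Apart from basic facts about differential equations, the only result we quote is \L{}ojasiewicz's theorem, which the earlier convergence proofs also use and which takes boundedness as a hypothesis.

Section~\ref{sec:setting} sets up the problem and states the two convergence theorems, with the idea of each proof. Section~\ref{sec:bound} extracts an explicit estimate and compares the argument with its predecessors, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

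\section{Overparameterized problems and linear networks}
\label{sec:setting}

Let $\sW\subseteq\R^{n\times n}$ be open, and let $f:\sW\to\R$ be real analytic. We call $f$ \emph{proper} if preimages of compact sets are compact. Fix a depth $N\ge2$ and positive widths $k_0,\dots,k_N$ with $k_0=k_N=n$. A \emph{network} is a tuple $W=(W_1,\dots,W_N)$ with $W_i\in\R^{k_i\times k_{i-1}}$, and its product is $\bW:=W_N\cdots W_1$. The overparameterized cost $g(W):=f(\bW)$ is real analytic on the open set $\Omega:=\{W\mid\bW\in\sW\}$. Its gradient flow is
\begin{equation}
\label{eq:flow}
\dot W_i=-\nabla_{W_i}g(W)=-(W_N\cdots W_{i+1})^\top\,\nabla f(\bW)\,(W_{i-1}\cdots W_1)^\top,\qquad i=1,\dots,N,
\end{equation}
where empty products are identity matrices. Throughout, $\langle X,Y\rangle=\trace(X^\top Y)$ and $\|\cdot\|$ is the associated Frobenius norm.

\begin{definition}
The \emph{invariants} of a network $W$ are the symmetric matrices
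\begin{equation}
\label{eq:inv}
\cC_i:=W_iW_i^\top-W_{i+1}^\top W_{i+1},\qquad i=1,\dots,N-1.
\end{equation}
The network is \emph{balanced} if they all vanish.
\end{definition}

\begin{proposition}
\label{prop:inv}
Each $\cC_i$ is constant along every solution of \eqref{eq:flow}.
\end{proposition}

This fact is well known \cite{arora,du,chitour}, and we recall its proof in the Appendix. Together with the decrease of the cost, it is all we need in order to bound solutions and obtain the main theorem of \cite{source}:

\begin{theorem}
\label{thm:main}
Let $f:\sW\to\R$ be real analytic and proper, and suppose that it attains its minimum. Then every solution of \eqref{eq:flow} starting in $\Omega$ is defined for all $t\ge0$, stays in a compact subset of $\Omega$, and converges to a critical point of $g$.
\end{theorem}

The proof rests on the partial products $P_i:=W_i\cdots W_1$ and their squared norms $a_i:=\|P_i\|^2$, which satisfy
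\[
a_{i+1}-2a_i+a_{i-1}=\|W_i^\top P_i-P_{i-1}\|^2-\langle P_i,\cC_iP_i\rangle .
\]
For a balanced network the sequence $a_0,\dots,a_N$ is therefore convex. Thus $a_1=\|W_1\|^2$ is at most the larger of $a_0=n$ and $a_N=\|\bW\|^2$, and properness bounds $a_N$. If the invariants are small, the same holds up to a factor of two. Finally, since the invariants are constant, multiplying all layers by one fixed number makes them small along the entire solution.

Theorem~\ref{thm:main} does not need the other standing assumptions of \cite{source}: a common hidden width $k>n$, a simply connected domain, a Lipschitz gradient, and critical points of full rank. We have made explicit that the domain of the analytic function $f$ is open, because otherwise solutions can leave it. For example, take $n=1$, $N=2$ and $f=\cos$ on $[2,7]$, for which $\dot\bW>0$ at $\bW=7$. If $f$ is analytic near a set $\sW$ that is not open, our proof applies unchanged to every solution whose product does not leave $\sW$.

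A critical point of $g$ may have $\nabla f(\bW)\neq0$, in which case we call it \emph{spurious}. The second theorem of \cite{source} says that such limits are exceptional when there is one hidden layer:

\begin{theorem}
\label{thm:ae}
In the setting of Theorem~\ref{thm:main}, let $N=2$ and $k_1\ge n$. Then for Lebesgue almost every initial point in $\Omega$, the limit of the solution of \eqref{eq:flow} satisfies $\nabla f(\bW)=0$.
\end{theorem}

As in \cite{source}, we first find a direction of negative curvature at each spurious point. The proof in \cite{source} then imports a saddle-avoidance theorem from \cite{lqr}, and theorems of this kind are usually derived from the center-stable manifold theorem \cite{lee,panageas}. We check instead that two solutions whose initial points differ along that direction cannot both stay near the saddle. Fubini's theorem then shows that the trapped points form a null set.

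\section{Analysis of the boundedness step}
\label{sec:bound}

\subsection{An explicit estimate}

The proofs in \cite{bah,source} show along the way that the layers grow at most like $\|\bW\|^{1/N}$ when the invariants are fixed. Our argument retains this information.

\begin{corollary}
\label{cor:bound}
For every network $W$ and every $j$, with $\delta:=\max_i\|\cC_i\|$,
\[
\|W_j\|^2\le\max\{n,2\}\left(\|\bW\|^{2/N}+N^2\delta\right)-\sum_{i<j}\trace(\cC_i).
\]
\end{corollary}

This follows by letting the change of scale depend on $\bW$ as well. It is not used in the proofs of the two theorems.

\subsection{Relation to earlier arguments}

The polynomial method \cite{chitour,bah,nguegnang,source} shows by induction on depth that $\bW\bW^\top$ equals $(W_NW_N^\top)^N$ plus terms of lower degree, or a variant of this. It then bounds those terms by a scalar polynomial in the norm of one layer and absorbs that polynomial into the leading power. In our proof each relation in \eqref{eq:inv} is substituted into one square, and no powers of matrices arise.

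The simplest earlier route we know is the one outlined in \cite[proofs of Theorems 3 and 5]{almamun}. It is used there for the squared loss under a sign condition on the invariants, but it applies in general. One supposes that the layers diverge, normalizes them, and extracts a convergent subsequence. Passing to the limit in the product and in the invariants gives a nonzero balanced network with zero product. One must then show that no such network exists, a further argument across the layers that \cite{almamun} leaves to the reader. That route is also short, but it reduces the problem to the balanced case and then has to solve that case. Convexity treats balanced and unbalanced networks in the same computation. It removes the contradiction, the subsequence and the limit, and it yields a bound where compactness yields none.

The closest estimate is in \cite[Section 4]{fang}. For global minima of the squared loss, it bounds the squared norm of each layer by $\|\bW\|^{2/N}+2(N-1)\delta$, with all norms spectral. Its constants are better than those of Corollary~\ref{cor:bound}, so our contribution is the argument and not the estimate. We have not seen the appendix in which that bound is proved, and make no comparison with its proof. Section~3 of the same paper observes that the successive gains of a balanced minimum on an input are nondecreasing. This is a multiplicative counterpart of our convexity in the case $\cC_i=0$. Both are relatives of the classical inequality $\|Tx\|^2\le\|x\|\,\|T^2x\|$ for hyponormal operators \cite{stampfli}.

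\section{Conclusion}
\label{sec:conclusion}

We have shown that overparameterized gradient flows stay bounded for an elementary reason. After a fixed change of scale, the squared size of the signal passing through the network is almost convex in depth, so the hidden layers cannot carry much more of it than the input and the output do. The cost enters this argument only by confining the product, and analyticity is needed only to pass from boundedness to convergence.

With one hidden layer, spurious limits are excluded for almost all initial points by one differential inequality. That part uses negative curvature, which can fail at spurious points of deeper networks \cite{kawaguchi}, and we do not address that case.

\begin{thebibliography}{99}
\small

\bibitem{absil}
P.-A. Absil, R. Mahony and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

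\bibitem{almamun}
S M A. Al Mamun, Z. R. Prapti and M. R. Ameen.
What layer imbalances guarantee in deep linear networks.
arXiv:2612.47420.

\bibitem{arora}
S. Arora, N. Cohen and E. Hazan.
On the optimization of deep networks: Implicit acceleration by overparameterization.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem{bah}
B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg.
Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers.
\emph{Information and Inference}, 11(1):307--353, 2022.

\bibitem{chitour}
Y. Chitour, Z. Liao and R. Couillet.
A geometric approach of gradient descent algorithms in linear neural networks.
arXiv:1811.03568.

\bibitem{source}
A. C. B. de Oliveira, D. D. Jatkar and E. D. Sontag.
On the convergence of overparameterized problems: Inherent properties of the compositional structure of neural networks.
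arXiv:2511.09810.

\bibitem{lqr}
A. C. B. de Oliveira, M. Siami and E. D. Sontag.
Convergence analysis of gradient flow for overparameterized LQR formulations.
\emph{Automatica}, 182:112504, 2025.

\bibitem{du}
S. S. Du, W. Hu and J. D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{fang}
Y. Fang, V. D. Calhoun and Y. Bi.
Minimal sharpness of linear networks.
arXiv:2612.07630.

\bibitem{kawaguchi}
K. Kawaguchi.
Deep learning without poor local minima.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{lee}
J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht.
Gradient descent converges to minimizers.
arXiv:1602.04915.

\bibitem{lewowicz}
J. Lewowicz.
Lyapunov functions and topological stability.
\emph{Journal of Differential Equations}, 38:192--209, 1980.

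\bibitem{loj}
S. \L{}ojasiewicz.
Sur les trajectoires du gradient d'une fonction analytique.
In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

\bibitem{menon}
G. Menon.
The geometry of the deep linear network.
arXiv:2411.09004.

\bibitem{min}
H. Min, R. Vidal and E. Mallada.
On the convergence of gradient flow on multi-layer linear models.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem{nguegnang}
G. M. Nguegnang, H. Rauhut and U. Terstiege.
Convergence of gradient descent for learning linear neural networks.
\emph{Advances in Continuous and Discrete Models}, 2024:23, 2024.

\bibitem{panageas}
I. Panageas and G. Piliouras.
Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions.
arXiv:1605.00405.

\bibitem{stampfli}
J. G. Stampfli.
Hyponormal operators.
\emph{Pacific Journal of Mathematics}, 12:1453--1458, 1962.

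\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:inv}}

By \eqref{eq:flow},
\[
\dot W_iW_i^\top=-(W_N\cdots W_{i+1})^\top\nabla f(\bW)(W_i\cdots W_1)^\top=W_{i+1}^\top\dot W_{i+1}.
\]
Adding this equation to its transpose gives $\dot\cC_i=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

We use \L{}ojasiewicz's theorem \cite{loj}, see also \cite[Theorem 2.2]{absil}: \emph{if $g$ is real analytic on an open set $\Omega\subseteq\R^d$, then every solution of $\dot x=-\nabla g(x)$ that stays in a compact subset of $\Omega$ for all $t\ge0$ converges to a critical point of $g$.} The compact set comes from the following lemma, which holds for any network, whether or not it lies in $\Omega$.

\begin{lemma}
\label{lem:convex}
If $\|\cC_i\|\le1/N^2$ for all $i$, then $\|W_1\|^2\le\max\{n,\,2\|\bW\|^2\}$.
\end{lemma}

\begin{proof}
Let $P_0=I_n$, $P_i=W_iP_{i-1}$, $a_i=\|P_i\|^2$ and $m=\max_{0\le i\le N}a_i$. For $0<i<N$, expand a square and use $W_iW_i^\top=W_{i+1}^\top W_{i+1}+\cC_i$:
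\[
0\le\|W_i^\top P_i-P_{i-1}\|^2=a_{i+1}-2a_i+a_{i-1}+\langle P_i,\cC_iP_i\rangle .
\]
The last term is at most $\|\cC_i\|a_i\le m/N^2$. Hence the sequence $a_i+\frac m2(i/N)^2$ has nonnegative second differences, so it is largest at $i=0$ or at $i=N$. This gives $m\le n$ or $m\le\|\bW\|^2+m/2$. Since $\|W_1\|^2=a_1\le m$, the claim follows.
\end{proof}

Now let $W(t)$, $0\le t<T$, be a maximal solution in $\Omega$. Since $\ddt g=-\|\nabla g\|^2\le0$, the product $\bW(t)$ stays in $K:=f^{-1}\big([\min f,\,g(W(0))]\big)$, which is compact by properness.

Fix $\eps>0$ with $\eps^2\|\cC_i\|\le1/N^2$ for all $i$. By Proposition~\ref{prop:inv}, the same $\eps$ works for all $t$. The network $\eps W(t)$ has invariants $\eps^2\cC_i$ and product $\eps^N\bW(t)$, so Lemma~\ref{lem:convex} shows that $W_1(t)$ is bounded. Taking traces in \eqref{eq:inv} gives
\begin{equation}
\label{eq:trace}
\|W_{i+1}\|^2=\|W_i\|^2-\trace(\cC_i),
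\end{equation}
so all layers are bounded in norm by some constant $R$.

The solution thus stays in $\{W\mid\bW\in K,\ \max_i\|W_i\|\le R\}$, a compact subset of $\Omega$. Therefore $T=\infty$, and by \L{}ojasiewicz's theorem $W(t)$ converges to a critical point of $g$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ae}}

We identify networks with vectors in $\R^d$ and write $\phi_t:\Omega\to\Omega$ for the flow, which exists for all $t\ge0$ by Theorem~\ref{thm:main}. The first lemma below uses rank-one perturbations, as in \cite{source}. The second is an instance of the classical cone method with an indefinite quadratic form \cite{lewowicz}. A cone argument is also used for gradient descent in \cite{fang}.

\begin{lemma}
\label{lem:saddle}
Let $N=2$ and $k_1\ge n$. At every spurious critical point $p$ there is a direction $\xi\in\R^d$ with $\xi^\top\nabla^2g(p)\,\xi<0$.
\end{lemma}

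\begin{proof}
Write $p=(W_1,W_2)$ and $G=\nabla f(W_2W_1)\ne0$. From $GW_1^\top=0$ we get $\operatorname{rank}W_1<n\le k_1$, so $\gamma^\top W_1=0$ for some unit vector $\gamma$. Choose $u,v\in\R^n$ with $u^\top Gv\neq0$, and for small $r,s$ set
\[
h(r,s):=g(W_1+r\gamma v^\top,\,W_2+su\gamma^\top)=f(W_2W_1+rW_2\gamma v^\top+rs\,uv^\top).
\]
At the origin, $h_{ss}=0$ and $h_{rs}=u^\top Gv\ne0$. The Hessian of $h$ there has negative determinant, and hence a negative eigenvalue.
\end{proof}

\begin{lemma}
\label{lem:trapped}
If $\xi^\top\nabla^2g(p)\,\xi<0$, then there is a closed ball $U\subset\Omega$ of positive radius centered at $p$ such that $S_U:=\{x\in U\mid\phi_t(x)\in U\text{ for all }t\ge0\}$ has measure zero.
\end{lemma}

\begin{proof}
For small enough $\mu>0$, the symmetric matrix $B:=-\nabla^2g(p)-\mu I$ is invertible and $\xi^\top B\xi>0$. Fix such a $\mu$, and take $\beta>0$ with $\|Bz\|\ge\beta\|z\|$ for all $z$. Choose $U$ so small that $\|\nabla^2g-\nabla^2g(p)\|\le\beta$ on $U$.

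Let $x,y\in S_U$ and $z(t)=\phi_t(x)-\phi_t(y)$. By the mean value inequality on $U$, we have $\dot z=\mu z+Bz+\rho$ with $\|\rho\|\le\beta\|z\|\le\|Bz\|$. Hence
\[
\ddt\,z^\top Bz=2\mu\,z^\top Bz+2\|Bz\|^2+2\rho^\top Bz\ \ge\ 2\mu\,z^\top Bz .
\]
If $z^\top Bz$ were positive at $t=0$ it would grow exponentially, whereas $z$ is bounded. So $(x-y)^\top B(x-y)\le0$, and each line parallel to $\xi$ meets $S_U$ at most once. Since $S_U$ is closed, Fubini's theorem shows that it has measure zero.
\end{proof}

We finish with the usual covering argument \cite{panageas}. The two lemmas provide a ball around each spurious critical point. By Lindel\"of's lemma, the interiors of countably many of these balls $U_j$ cover all such points. If the solution from $x$ has a spurious limit, then $\phi_\ell(x)\in S_{U_j}$ for some $j$ and some integer $\ell\ge0$. Each $\phi_\ell$ is a diffeomorphism onto an open set, so $\bigcup_{j,\ell}\phi_\ell^{-1}(S_{U_j})$ has measure zero. By Theorem~\ref{thm:main}, every solution starting outside this union converges to a critical point of $g$, and that point is not spurious. \hfill$\square$

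\subsection{Proof of Corollary~\ref{cor:bound}}

Take any $\eps>0$ with $\eps^{-2}>\|\bW\|^{2/N}+N^2\delta$. The network $\eps W$ satisfies the hypothesis of Lemma~\ref{lem:convex}, and its product has norm at most one. Hence $\|W_1\|^2\le\max\{n,2\}\,\eps^{-2}$. Taking the infimum of the right-hand side over such $\eps$ proves the case $j=1$, and \eqref{eq:trace} gives the others. \hfill$\square$

\end{document}
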